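# Ruling out exact neural safety critics via the differential order of their boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety critics tell a reinforcement learning agent which actions can still avoid failure. Castellano, Min, Bazerque and Mallada showed that every non-spurious fixed point of an undiscounted binary Bellman operator describes a safe invariant region, and proposed training a neural network to be such a fixed point. We ask whether a network can be one. For their benchmark, the inverted pendulum, the answer is no whenever the motor is no stronger than gravity. Whatever its size, weights and standard activations, a network that solves the equation declares only finitely many states safe. For finely spaced torques this threshold is sharp, and below it the $n$-step safe set costs exactly $n$ sine neurons. The proof rests on a sharp inequality for the orders of the algebraic differential equations satisfied by a curve and its images. The same inequality shows that the separatrices and analytic invariant circles of the Chirikov standard map satisfy no such equation.

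## I. Introduction

Reinforcement learning on physical systems requires knowing which states can avoid failure forever. Safety critics estimate this set through a Bellman equation, usually after adding a discount factor to make the equation contractive [2]. Discounting has a price: the critic either certifies some doomed states or is flat on the states it certifies [3].

Castellano et al. [1] remove the discount and treat safety as a binary quantity. Their operator has many fixed points, but each non-spurious one describes a region that is control invariant, safe and maximal. Since approximations of such regions need not be safe, they aim for a fixed point itself and search for it among neural classifiers.

This leaves open whether the search space contains a solution. Universal approximation does not settle the matter, because it gives nothing exact. Nor would it suffice to show that the optimal critic is complicated, because any non-spurious fixed point would do.

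*Contributions.* We settle the question for the pendulum used in [1].

- **No network is a useful fixed point.** If the largest torque does not exceed that of gravity, a network solving the binary Bellman equation almost everywhere is spurious almost everywhere (Theorem 2). For a fixed tanh or ReLU architecture, a vanishing Bellman residual forces the safe area to vanish, even with unbounded weights (Corollary 2).
- **Growth of differential order.** The orders of a curve and of its image after $n$ steps add up to at least $n-1$, for any torques (Theorem 1). Hence no invariant analytic curve satisfies an algebraic differential equation (Corollary 1).
- **Matching constructions.** For finely spaced torques, each Bellman backup costs exactly one sine neuron below the torque threshold. Above it, a finite network equals the optimal critic (Theorem 3).

## II. Problem Formulation

*a) Environment.* The benchmark of [1] is based on the Gymnasium pendulum [4],
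$$\omega^+=\omega+h(c_1\sin\theta+c_2\tau),\qquad \theta^+=\theta+h\omega^+,$$
with time step $h$, torque $\tau$, and angle $\theta$ measured from the upright position. We take as state the previous and current angles, $s=(x,y)=(\theta-h\omega,\theta)\in\mathbb R^2$. With $k=c_1h^2>0$ and $a=c_2h^2\tau$, the transition map is
$$F_a(x,y)=(y,\;2y-x+k\sin y+a).\tag{1}$$
Each $F_a$ is an area-preserving analytic diffeomorphism, and $F_0$ is the Chirikov standard map. For a word $w=a_1\cdots a_n$, put $F_w=F_{a_n}\circ\cdots\circ F_{a_1}$.

Actions belong to a finite set $\mathcal A\subset\mathbb R$, and $u=\max_{a\in\mathcal A}|a|$. The failure set is $\mathcal G=\{|y|\ge\pi/2\}$, and $\mathcal K$ is its complement. The condition $u\le k$ says that the motor cannot overcome gravity at the horizontal. We use real arithmetic and impose no speed limit.

*b) Critics.* A critic is a function $b:\mathbb R^2\times\mathcal A\to\{0,1\}$, where $1$ means unsafe. The operator of [1] is
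$$(\mathcal Tb)(s,a)=\max\Big\{\mathbb 1_{\mathcal G}(s),\ \min_{a'}b(F_as,a')\Big\}.$$
Its spurious fixed point is $b\equiv1$. The optimal critic $b^\star$ is the fixed point that vanishes exactly when failure can be avoided forever.

Write $\mathcal C(b)=\{s:\min_ab(s,a)=0\}$ for the states declared safe. Then
$$\mathcal C(\mathcal Tb)=\mathcal P(\mathcal C(b)),\qquad\text{where}\quad \mathcal P(C)=\mathcal K\cap\bigcup_{a\in\mathcal A}F_a^{-1}(C).\tag{2}$$
The $n$-step safe sets are $\mathcal C_0=\mathcal K$ and $\mathcal C_n=\mathcal P(\mathcal C_{n-1})$. They are open, and they are bounded for $n\ge1$. With $|\cdot|$ denoting area, the *residual* of a measurable critic is
$$\operatorname{res}(b)=\sum_a\big|\{s:b(s,a)\ne(\mathcal Tb)(s,a)\}\big|\ \ge\ \big|\mathcal C(b)\,\triangle\,\mathcal P(\mathcal C(b))\big|.\tag{3}$$

*c) Networks.* We measure a network by the differential equations that its activations satisfy.

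**Definition 1 (Order of a network).** An activation $\sigma:\mathbb R\to\mathbb R$ has *order at most $r$* if $\mathbb R$ has a locally finite partition into intervals with the following property. On each piece, $\sigma$ agrees with a function $\phi$ that is analytic on an open interval containing the closure of the piece, and $P(t,\phi,\dots,\phi^{(r)})=0$ for some nonzero polynomial $P$.

A *network* is a finite list of neurons $z_j=\sigma_j(p_j(x,y,z_1,\dots,z_{j-1}))$, with real polynomials $p_j$ and activations $\sigma_j$ of finite order. Its *order* is the sum of their orders. It *represents* a set or a critic if the signs of the $z_j$ determine, respectively, membership in the set or all the values $b(s,a)$.

ReLU, step and identity neurons have order $0$. Tanh, logistic, sine, ELU and SiLU neurons have order $1$. Softplus and GELU have order at most $2$. Inputs such as $(\cos\theta,\sin\theta,\omega)$ are covered by adding two sine neurons.

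**Definition 2 (Order of a curve).** A *curve germ* is a pair $\gamma=(x(t),y(t))$ of holomorphic germs at $t=0$, not both constant. If $x$ is constant, set $\operatorname{ord}\gamma=0$. Otherwise $\operatorname{ord}\gamma$ is the least $m$ for which $x,y,dy/dx,\dots,d^my/dx^m$ are algebraically dependent over $\mathbb C$, and is $\infty$ if there is none.

An *arc* is a connected one-dimensional real-analytic submanifold of the plane. By the identity theorem, all its germs have the same order.

**Proposition 1 (Boundaries of network sets).** *If a network of order $R$ represents $C$, then $C$ is semianalytic and $\partial C$ is covered by countably many arcs of order at most $R$.*

*Proof:* See Appendix B. □

### A. Closely Related Work

*a) Limits of certificates and networks.* Ahmadi, Krstic and Parrilo [5] found a globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. The limitations in [3] concern the choice of backup. Ours concerns the function class, for a backup that is exact. Differential equations satisfied by activations were used in [6] to bound VC dimension, and in [7] to limit approximation by networks of fixed size.

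*b) Invariant curves.* Polynomial Hénon maps have no invariant algebraic curve [8]. Arosio, Benini, Fornæss and Peters [9, Thm. 3.7] proved the same for transcendental Hénon maps, which include (1). Theirs is the closest result we know, and it excludes invariant curves of order $0$. For (1), we exclude every finite order, allow arbitrary switching of torques, and obtain the sharp growth rate. In one dimension, differential transcendence of linearizing functions goes back to Ritt [10]; see the survey [11].

*c) Tools.* The proof of Theorem 1 combines three classical ideas: the degree argument from integration in finite terms [12], the fact that symmetries of an equation solve its linearization [13], and Ax's theorem [14].

## III. Differential characterization of safety

A curve and a distant image of it cannot both have small order.

**Theorem 1 (Growth of order).** *Let $k\in\mathbb C\setminus\{0\}$, and let $w$ be a word of $n\ge1$ complex torques. Every curve germ $\gamma$ satisfies*
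$$\operatorname{ord}\gamma+\operatorname{ord}F_w\gamma\ \ge\ n-1.\tag{4}$$
*Equality holds when $\gamma$ is a horizontal line.*

*Proof:* See Appendix C. □

**Corollary 1 (Invariant curves).** *If an arc $\Gamma$ satisfies $F_w\Gamma\subset\Gamma$ or $F_w^{-1}\Gamma\subset\Gamma$ for a nonempty word $w$, then it has infinite order. In particular, for every real $k\neq 0$, the stable and unstable manifolds of hyperbolic periodic points of the standard map satisfy no algebraic differential equation. Neither do its analytic invariant circles.*

*Proof:* Apply (4) to the powers of $w$. The left side remains $2\operatorname{ord}\Gamma$ and the right side is unbounded. For the special cases, take a local stable or unstable manifold, or the lift of the circle to the plane. □

When $u\le k$, each point of $\mathcal K$ on the boundary of a fixed point's closed safe region has a successor on that boundary. The boundary therefore contains arbitrarily long trajectories. Proposition 1 and Theorem 1 show that a network cannot produce whole arcs of such points, which gives our main result.

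**Theorem 2 (Networks are not fixed points).** *Let $u\le k$, and let $b$ be a critic represented by a network.*

*i) If $\mathcal Tb=b$, then $\mathcal C(b)$ is finite.*

*ii) If $\operatorname{res}(b)=0$, then $b\equiv1$ almost everywhere.*

*Proof:* See Appendix D. □

No assumption is made on the time step or on the spacing of the torques. Finite sets can occur in (i), for example the origin when $\mathcal A=\{0\}$. The obstruction comes from time stepping: in continuous time, the separatrices are energy levels and need just one sine neuron.

For common architectures, a solution cannot be reached in the limit either.

**Corollary 2 (Collapse to the spurious solution).** *Let $u\le k$. Fix a feedforward architecture with tanh, logistic or ReLU neurons and input $(\cos\theta,\sin\theta,\omega)$. Let its thresholded outputs define $b$ on a fixed box $|\theta|\le\pi/2$, $|\omega|\le\bar\omega$, and let $b=1$ elsewhere. For each $\eta>0$ there is $\varepsilon>0$ such that, for all real weights,*
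$$|\mathcal C(b)|\ge\eta\ \Longrightarrow\ \operatorname{res}(b)\ge\varepsilon .$$

*Proof:* See Appendix E. □

## IV. Matching constructions

Call the torques *finely spaced* if $u>0$, $\pm u\in\mathcal A$, and consecutive actions differ by at most
$$\delta=\min\{u/(1+k),\ \pi/2\}.$$
The five equally spaced torques of [1] qualify whenever $k\le1$ and $u\le\pi$.

**Theorem 3 (Cost of a backup, and the torque threshold).**

*i) Let $u\le k$, $n\ge1$ and $\mathcal C_n\ne\emptyset$. A network representing $\mathcal C_n$ up to a null set has order at least $n$.*

*ii) Let $u\le k$, with finely spaced torques. Then $\mathcal C_n$ is nonempty, and it is represented by a network with $n$ sine neurons whose other neurons have order $0$.*

*iii) Let $u>k$, with finely spaced torques. Then $b^\star$ is represented by a network of sine and ReLU neurons.*

*Proof:* See Appendix F. □

The network in (ii) decides on which side the pendulum might fall, then simulates $n$ steps of full braking. By (i), no choice of weights or architecture uses fewer neurons of order one. For finely spaced torques, Theorems 2 and 3 give a dichotomy: *some network is a fixed point with positive safe area if and only if $u>k$.*

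## V. Numerical example

*a) Environment.* The constants in [1] are not listed, so we use the Gymnasium defaults $h=0.05$, $c_1=15$, $c_2=3$ and $|\tau|\le2$, with five equally spaced torques. Then $k=0.0375$ and $u=0.015$, and Theorem 2 applies.

*b) What a network can still do.* Safety alone requires only $b\ge\mathcal Tb$, and this inequality has simple solutions. Put $\ell=\frac76y-x$. Then
$$\ell^+=\tfrac76\big(\ell+a+k\sin y-\tfrac{y}{42}\big),\qquad y^+=\tfrac67(y+\ell^+),$$
and $|k\sin y-y/42|\le0.008$ on $\mathcal K$.

Let $\Pi=\{|\ell|\le0.045,\ |y|\le1.5\}$, and set $b(s,a)=0$ exactly when $s\in\Pi$ and $|\ell+a|\le0.03$. One of $\pm u$ qualifies at each $s\in\Pi$. Every qualifying action gives $|\ell^+|\le\frac76(0.038)<0.045$ and $|y^+|<1.5$. Hence $b\ge\mathcal Tb$, with a network of order $0$. In particular $\mathcal C(b^\star)\supset\Pi$ has positive area, so no network represents $b^\star$, even up to a null set.

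*c) Consequence for training.* The algorithm of [1] keeps only the backups that say "unsafe", so on its samples it enforces the inequality. Our results do not say that its output is unsafe. They show that the output cannot be both invariant and maximal on a region of positive area. Driving the two-sided residual to zero would collapse it.

## VI. Conclusion

For a pendulum with a weak motor, the meaningful solutions of the binary Bellman equation lie outside every standard network class, because repeated backups raise the differential order of a boundary without bound. A correct-by-design neural critic must therefore target the Bellman inequality. Our residual bound is not effective, and its dependence on network size remains open.

## Appendix

### A. Some facts from differential algebra

Fields in Appendices A and C lie between $\mathbb C$ and the field of meromorphic germs at $t=0$. Transcendence degrees are over $\mathbb C$ unless indicated. For nonconstant $q$, put $D_qp=p'/q'$.

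Call a field $L$ *closed* if $D_qL\subset L$ for all nonconstant $q\in L$. It suffices that $L$ be stable under one nonzero multiple $D$ of $d/dt$, since $D_qp=Dp/Dq$. In particular, if $L$ is closed and $q\in L$ is holomorphic, then $L(e^{iq})$ is closed.

Let $\langle x,y\rangle$ be the smallest closed field containing $x$ and $y$. It equals $\mathbb C(x,y,D_xy,D_x^2y,\dots)$ if $x$ is nonconstant, and $\mathbb C(y)$ otherwise. We have
$$\operatorname{ord}(x,y)=\operatorname{trdeg}\langle x,y\rangle-1.\tag{5}$$
This is immediate if $x$ is constant or the order is infinite. Otherwise choose a relation $P(x,y,\dots,D_x^my)=0$ of least order, and then of least degree in its last variable. The partial derivative of $P$ in that variable is nonzero on the curve. Differentiating the relation puts all higher derivatives in $\mathbb C(x,y,\dots,D_x^my)$, which gives (5). We call $P$ the *minimal equation*.

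**Ax's theorem [14].** *If holomorphic germs $q_1,\dots,q_r$, with $r\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{trdeg}\mathbb C(q_1,\dots,q_r,e^{q_1},\dots,e^{q_r})\ge r+1$.*

### B. Proof of Proposition 1

*a) Local branches.* A *branch* on a disk $U$ is a tuple of analytic functions $z_j=\phi_j(p_j(x,y,z_1,\dots,z_{j-1}))$, where $\phi_j$ is a piece of $\sigma_j$. Each point $s$ has a disk $U$ on which finitely many branches account for all the pieces the network uses. This follows by induction on $j$. Given a partial branch, shrink $U$ so that $p_j(U)$ meets only pieces whose closures contain $p_j(s)$, and lies in the domains of their analytic extensions. Then extend the branch by each such piece.

Let $H$ be the finite set of all functions $z_j$ and $p_j-e$ from these branches, with $e$ an endpoint of a piece involved. Their signs determine the pieces used, and hence membership in $C$. So $C$ is semianalytic, and each point of $\partial C\cap U$ is a zero of some $f\in H$ with $f\not\equiv0$.

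At that point, some partial derivative $g$ of $f$, possibly $f$ itself, satisfies $g=0$ and $\nabla g\ne0$. Each set $\{g=0,\nabla g\ne0\}$ is a countable union of arcs, and countably many disks cover the plane.

*b) Order of the arcs.* Let $\mathcal R$ be the $\mathbb C$-algebra generated by $x$, $y$ and all $\phi_j^{(l)}(p_j)$, $l\ge0$, on the branch of $f$. It is a domain, and it is stable under partial differentiation. A neuron of order $r$ adds at most $r$ to its transcendence degree, by (5); it adds nothing if $p_j$ is constant. Thus $\operatorname{trdeg}\mathcal R\le R+2$.

Restriction to a germ of the arc has a prime kernel containing $g\ne0$. The image therefore has transcendence degree at most $R+1$. Its fraction field is stable under the tangent derivation $g_y\partial_x-g_x\partial_y$, so it is closed. By (5), the arc has order at most $R$. □

### C. Proof of Theorem 1

We may assume $\operatorname{ord}\gamma<\infty$. Write $\gamma=(x_0,x_1)$ and define
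$$x_{j+1}+x_{j-1}=2x_j+k\sin x_j+a_j,\qquad1\le j\le n.\tag{6}$$
Then $F_w\gamma=(x_n,x_{n+1})$. No two consecutive $x_j$ are constant, because $F_a$ is invertible.

Put $L_j=\langle x_j,x_{j+1}\rangle$, $o_j=\operatorname{trdeg}L_j-1$ and $E_j=e^{ix_j}$. The fields $L_{j-1}(E_j)$ and $L_j(E_j)$ are closed, and by (6) both contain $x_{j-1},x_j,x_{j+1}$. They are therefore the same field, which we call $M_j$. Define
$$\alpha_j=\operatorname{trdeg}(M_j/L_{j-1}),\qquad\beta_j=\operatorname{trdeg}(M_j/L_j).$$
Both lie in $\{0,1\}$, and $o_j-o_{j-1}=\alpha_j-\beta_j$.

*a) The orders form a convex sequence.* We claim that, for $j<n$,
$$\alpha_j=1\ \Longrightarrow\ E_{j+1}\text{ is transcendental over }M_j.\tag{7}$$
If $\alpha_j=1$, then $x_j$ is nonconstant and $M_j$ is a field of rational functions in $E=E_j$ over $L_{j-1}$. Let $D=D_{x_j}$. Since $D(cE^l)=(Dc+ilc)E^l$, the derivation does not raise degrees of polynomials in $E$. Hence every logarithmic derivative $Df/f$, with $0\ne f\in M_j$, has degree at most $0$ in $E$.

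Suppose $E_{j+1}$ has a monic minimal polynomial over $M_j$, of degree $d\geq1$ and with constant term $f\ne0$. Differentiating this relation and using minimality gives $Df/f=id\,Dx_{j+1}$. But (6) gives
$$Dx_{j+1}\in\tfrac k2(E+E^{-1})+L_{j-1},$$
which has degree $1$. This proves (7).

Thus $\alpha_j$ is nondecreasing. Since (6) keeps its form under time reversal, $\beta_j$ is nonincreasing. The sequence $o_j$ therefore first decreases by unit steps, then stays at its minimum $o$ for $m\ge0$ steps, and then increases by unit steps. On the flat stretch, $(\alpha_j,\beta_j)$ is either always $(0,0)$ or always $(1,1)$. Counting steps gives
$$o_0+o_n=2o+n-m.$$
It remains to show that $m\le2o+1$.

*b) Flat stretches of type $(0,0)$.* The fields $L_j$ along the stretch have a common algebraic closure. It has transcendence degree $o+1$ and contains $m+2$ consecutive terms $x_j$.

For a window $I$ of at least two consecutive indices, let $t(I)=\operatorname{trdeg}\mathbb C(x_j:j\in I)\ge1$. Let $I^+$ be $I$ with one index added at each end. Among the $x_j$ with $j\in I$, choose a maximal family that is $\mathbb Q$-linearly independent modulo constants. Its size $r$ is at least $t(I)$.

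By (6) and $k\ne0$, each $E_j$ with $j\in I$ is algebraic over $\mathbb C(x_l:l\in I^+)$. Ax's theorem, applied to $i$ times the chosen family, gives
$$t(I^+)\ge r+1\ge t(I)+1.$$
A window of $2l$ indices thus has $t\ge l$. Hence $\lfloor(m+2)/2\rfloor\le o+1$, that is, $m\le2o+1$.

*c) Flat stretches of type $(1,1)$.* We show that $m\le1$. Suppose steps $j$ and $j+1$ both have this type. Write
$$x=x_j,\quad y=x_{j+1},\quad L=L_j,\quad E=e^{ix},\quad W=e^{iy},\quad D=D_x.$$
By $\beta_j=1$ and (7), $E$ and $W$ are algebraically independent over $L$. Let $N=L(E,W)$. We will produce too many symmetries of the minimal equation of $(x,y)$.

Since $\alpha_j=1$, there is a derivation $\partial$ of $M_j$ that vanishes on $L_{j-1}$ and has $\partial E=(2i/k)E$. It commutes with $D$, as one checks on $L_{j-1}$ and on $E$. By (6), $\partial x=0$ and $\partial y=E+E^{-1}$, so
$$\partial D^ly=i^lE+(-i)^lE^{-1}.$$
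Therefore $\partial L\subset LE\oplus LE^{-1}$, where the sum is direct because $\beta_j=1$.

Let $X:L\to LE$ be the first component of $\partial$. It is a derivation, and it commutes with $D$ because $D$ preserves both summands. Extend it to $N$ by the chain rule
$$Ve^{iq}=i(Vq)e^{iq},\qquad q\in\{x,y\},\tag{8}$$
with $V=X$. Rule (8) holds for $D$ and is inherited by commutators, so $[X,D]=0$ on $N$.

The time-reversed construction at step $j+1$ gives a derivation $Y$ of $N$ that obeys (8) and commutes with $D_y$. The two derivations satisfy
$$Xx=0,\quad Xy=E,\qquad Yx=W,\quad Yy=0.$$

The $\mathbb C$-derivations $V$ of $N$ with $[V,D]\in N\cdot D$ form a Lie algebra, by the Jacobi identity. It contains $X$, and it contains $Y$ because $D=(Dy)D_y$. It therefore contains $V_0=Y$ and $V_{p+1}=-i[X,V_p]$ for all $p\geq0$. Induction using (8) gives
$$V_px=E^pW,\qquad V_py=-pE^pW.$$

Put $\tilde V_p=V_p-(V_px)D$, so that $\tilde V_px=0$. The commutator $[\tilde V_p,D]$ is a multiple of $D$ and vanishes on $x$, so it is zero. Applying $\tilde V_p$ to the minimal equation $P(x,y,\dots,D^oy)=0$ now shows that
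$$\sum_{l=0}^{o}\frac{\partial P}{\partial(D^ly)}\,D^lq_p=0,\qquad\text{where}\quad q_p=\tilde V_py=-E^pW(p+Dy).$$
This linear equation does not depend on $p$ and has a nonzero leading coefficient. Its solution space has dimension at most $o$ over $\mathbb C$. But at most one $q_p$ vanishes, and the others have distinct degrees in $E$, so they are linearly independent. This contradiction completes the proof of (4).

For a horizontal line, $x_1$ is constant and $o_0=o_1=0$. Hence $o_n\le n-1$, and equality holds. □

### D. Proof of Theorem 2

The *support* of a measurable set $C$ consists of the points all of whose neighborhoods meet $C$ in positive area. If $Z$ is the closure or the support of $C$, then $\partial Z\subset\partial C$.

Both operations commute with finite unions and with each $F_a^{-1}$, and $\mathcal K$ is open. Consequently, if $C=\mathcal P(C')$, the closures $Z,Z'$ of $C,C'$ satisfy
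$$\mathcal P(Z')\subset Z\subset\bigcup_aF_a^{-1}(Z').\tag{9}$$
If $C=\mathcal P(C')$ up to a null set, the supports satisfy (9).

**Lemma 1.** *Let $u\le k$, and let closed sets $Z,Z'\subset\overline{\mathcal K}$ satisfy (9). Each $s\in\mathcal K\cap\partial Z$ has a successor $F_as\in\partial Z'$. If every point of $Z'$ has a successor in $\overline{\mathcal K}$, then $F_as\in\mathcal K$.*

*Proof:* Choose $a$ with $F_as\in Z'$. If $F_as$ were interior to $Z'$, then $s$ would be interior to $Z$ by (9). So $F_as\in\partial Z'$.

Suppose $F_as=(y,\pi/2)$. Since $y<\pi/2$, the next angle is $\pi-y+k+a'>\pi/2$ for every $a'\in\mathcal A$. So $F_as$ has no successor in $\overline{\mathcal K}$. The case $-\pi/2$ is symmetric. □

**Lemma 2.** *Let $u\le k$, and let the boundary of a measurable set $C$ be covered by countably many arcs of order at most $R<\infty$. If $C=\mathcal P(C)$, then $C$ is countable. If $C=\mathcal P(C)$ up to a null set, then $|C|=0$.*

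*Proof:* Let $Z$ be the closure of $C$ in the first case and its support in the second. Then $Z\subset\overline{\mathcal C_1}$ is compact. By Lemma 1 with $Z'=Z$, every point of $B=\mathcal K\cap\partial Z$ has a successor in $B$.

For each $s\in B$, record a word $w$ of length $2R+2$ with $F_ws\in B$, together with covering arcs $\Gamma\ni s$ and $\Gamma'\ni F_ws$. There are countably many possible records. If $B$ were uncountable, uncountably many points would share a record, and one of them would be an accumulation point of the others. At its image, $F_w\Gamma$ and $\Gamma'$ would have the same germ, by the identity theorem. Theorem 1 would then give $2R\ge2R+1$. So $B$ is countable.

If $Z$ had interior points, then $B$ would meet uncountably many horizontal lines, since $Z$ is bounded. Thus $Z\cap\mathcal K=B$ is countable, and both claims follow. □

Apply Lemma 2 to $C=\mathcal C(b)$, using Proposition 1, (2) and (3). This proves (ii), and shows in case (i) that $C$ is countable. A bounded semianalytic set has finitely many connected components [15], so $C$ is then finite. □

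### E. Proof of Corollary 2

"Definable" refers to the real exponential field, with real parameters. We use two published results.

- This structure is o-minimal, and every definable set is a coordinate projection of a set $\{z\in\mathbb R^m:P(z,e^{z_1},\dots,e^{z_m})=0\}$, with $P$ a polynomial [16].
- A Hausdorff limit of compact sets of dimension at most $d$, taken from one bounded definable family, is definable and has dimension at most $d$ [17], [18].

**Lemma 3.** *A definable set $Y\subset\mathbb R^2$ with empty interior is covered by countably many arcs of bounded order.*

*Proof:* We use the desingularization argument of [16]. Write $Y=\operatorname{pr}\{P=0\}$ with $P\in\mathcal R=\mathbb K[z,e^{z}]$, where $\mathbb K\subset\mathbb R$ is a countable field. For a zero $p$ of $P$, let $I_p\subset\mathcal R$ be the ideal of functions vanishing at $p$. Choose $f_1,\dots,f_c\in I_p$ with independent gradients at $p$ and with $c$ maximal. Let $M$ be the component through $p$ of their regular zero set. Only countably many manifolds $M$ arise.

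Cramer's rule gives vector fields with coefficients in $\mathcal R$ that are tangent to $M$ and span its tangent spaces near $p$. By maximality of $c$, they preserve $I_p$. Every element of $I_p$ thus vanishes to infinite order on $M$ at $p$, and hence on all of $M$. In particular $\operatorname{pr}M\subset Y$, so $\operatorname{pr}|_M$ has rank at most $1$.

If the rank at $p$ is $0$, the derivatives of $\operatorname{pr}$ along these fields lie in $I_p$. Then $\operatorname{pr}M$ is a point, which we cover by a line. The open part of $M$ where the rank is $1$ projects onto countably many arcs, by the constant rank theorem. Each germ of such an arc lifts to a curve cut out regularly by the $f_l$ and $m-c-1$ affine equations. This curve has a tangent vector with entries in $\mathbb R[z,e^z]$. So $z$ and $e^z$ generate a closed field on it, and the arc has order less than $2m$. □

Suppose now that $C_j=\mathcal C(b_j)$ satisfy $|C_j|\ge\eta$ while $\operatorname{res}(b_j)\to0$. In the coordinates $(\zeta,\omega)$, with $\zeta=\tan(\theta/2)$, the inputs are rational functions. Hence the $C_j$ belong to one bounded definable family, and their boundaries have dimension at most $1$.

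Along a subsequence, $\partial C_j$ converges in the Hausdorff metric to a definable set $Y$ of dimension at most $1$, to which Lemma 3 applies. Returning to the coordinates $(x,y)$ raises orders by at most one, because adjoining $\theta=2\arctan\zeta$ to a closed field containing $\zeta$ keeps it closed.

On each closed disk disjoint from $Y$, the function $\mathbb 1_{C_j}$ is constant for large $j$. A diagonal subsequence therefore converges off $Y$ to a locally constant function $\mathbb 1_C$. Then $\partial C\subset Y$ and $|C_j\triangle C|\to0$, so $|C|\ge\eta$. Area preservation gives
$$|\mathcal P(C_j)\triangle\mathcal P(C)|\le\#\mathcal A\cdot|C_j\triangle C|.$$
By (3), $C=\mathcal P(C)$ up to a null set. This contradicts Lemma 2. □

### F. Proof of Theorem 3

*a) Lower bound.* Let $Z_j=\overline{\mathcal C_j}$. Suppose a network of order $R$ represents $\mathcal C_n$ up to a null set. Since $\mathcal C_n$ is open, the represented set has support $Z_n$. So $\partial Z_n$ is covered by countably many arcs of order at most $R$.

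The set $\mathcal K\cap\partial Z_n$ is uncountable, because $Z_n$ is bounded and has interior points. By $n$ applications of Lemma 1, each of its points is sent to $\partial\mathcal K$ by a word of length $n$. Uncountably many points share the word $w$, the covering arc, and the line $y=\pm\pi/2$. By the identity theorem, $F_w\gamma$ lies in that line for a germ $\gamma$ of the arc.

Then $F_0F_w\gamma$ is vertical and has order $0$. Theorem 1, with $n+1$ steps, gives $R\ge n$. This proves (i).

*b) Full braking decides safety.* Assume finely spaced torques. Let $\operatorname{sn}y$ be the sine of $y$ after clipping $y$ to $[-\pi/2,\pi/2]$. It is nondecreasing and $1$-Lipschitz, and it costs one sine neuron and two ReLUs. Consider solutions of
$$\theta_{j+1}=2\theta_j-\theta_{j-1}+k\operatorname{sn}\theta_j+a_j,\qquad|a_j|\le u.$$
They agree with (1) until failure. Two properties follow by induction on $j$.

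- *Comparison.* Let $d_j$ be the difference of two solutions, where the first has torques at least those of the second. If $d_l\ge\max\{0,d_{l-1}\}$, then $d_j\ge0$ for all $j\ge l$.
- *Escape.* If $u\le k$, a solution that reaches $[\pi/2,\infty)$ from below increases to $+\infty$ from then on. The symmetric statement holds at $-\pi/2$.

Let $\theta_j^\pm(s)$ be the solutions with $(\theta_{-1},\theta_0)=s$ and constant torque $\pm u$. We claim that
$$\mathcal C_n=U_n:=\{s:\ \theta_j^-(s)<\pi/2\ \text{ and }\ \theta_j^+(s)>-\pi/2\ \text{ for }0\le j\le n\}.\tag{10}$$
Comparison gives $\mathcal C_n\subset U_n$. Since $U_0=\mathcal K$, it suffices to show that every $s=(x,y)\in U_n$, $n\ge1$, has a successor in $U_{n-1}$.

Call $a$ *high* if $F_as$ violates an upper bound defining $U_{n-1}$, and *low* if it violates a lower bound. The action $-u$ is not high, and $u$ is not low. If every action is high or low, there are consecutive actions $a<a'$ with $a$ low and $a'$ high. Write $p=F_as=(y,z)$ and $q=F_{a'}s=(y,z')$, so that $0<z'-z\le\delta$.

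If $u\le k$, escape gives $d_j=\theta_j^+(p)-\theta_j^-(q)\to-\infty$. However, $d_0<0$ and $d_1\ge2u-(2+k)\delta\ge0$. This contradicts comparison.

If $u>k$, then $\theta^+$ is convex and $\theta^-$ is concave. Since $a$ is low and $a'$ is high, it follows that $z<y<z'$. By symmetry, assume $y\le0$. Then $z'<\delta\le\pi/2$, and
$$\theta_1^-(q)-z'=(z'-y)+k\operatorname{sn}z'-u<(1+k)\delta-u\le0.$$
By concavity, $\theta_j^-(q)\le z'<\pi/2$ for all $j\ge0$, so $a'$ is not high. This contradiction proves (10).

*c) The network for $u\le k$.* Some action has $|a|<u\le k$, and so has an equilibrium in $\mathcal K$. Thus $\mathcal C_n\ne\emptyset$. For $n\ge1$, take a compact box $Q\supset\mathcal C_1$, and put
$$Q_+=\{s\in Q:\theta_n^-(s)\ge\pi/2\},\qquad Q_-=\{s\in Q:\theta_n^+(s)\le-\pi/2\}.$$
By (10) and escape, $\mathcal C_n=(Q\cap\mathcal K)\setminus(Q_+\cup Q_-)$. The sets $Q_\pm$ are compact, and they are disjoint by comparison. The Weierstrass approximation theorem gives a polynomial $g$ that is positive on $Q_+$ and negative on $Q_-$.

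The network first tests whether $s\in Q\cap\mathcal K$. A step neuron then selects torque $-u$ if $g(s)>0$, and $+u$ otherwise. The network simulates $n$ steps with that torque, and tests $\theta_n<\pi/2$ in the first case and $\theta_n>-\pi/2$ in the second. It uses $n$ sine neurons, which proves (ii).

*d) The network for $u>k$.* On $U_1$ we have $|y-x|\le\pi+k+u$. At each step, the increments of $\theta^-$ fall by at least $u-k$, and those of $\theta^+$ rise by at least $u-k$. Hence $U_n=U_{n_0}$ for all
$$n\ge n_0=\big\lceil(\pi+k+u)/(u-k)\big\rceil.$$
By (10), $U_{n_0}=\mathcal P(U_{n_0})$, and this is exactly the set of states that can avoid failure forever. So $b^\star(s,a)=0$ if and only if $s\in\mathcal K$ and $F_as\in U_{n_0}$. Finitely many sine and ReLU neurons evaluate these conditions, which proves (iii). □
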